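\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,latexsym}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\vcd}{\mathrm{VCDIM}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\zo}{z_{\mathrm{out}}}
\newcommand{\qed}{\hfill $\Box$\medskip}
\newcommand{\dia}{\hfill $\diamond$}
\newcommand{\pf}{\noindent{\bf Proof: }}

\begin{document}

\title{Nearly Tight Bounds on the VC-Dimension of\\
Individual Layered Networks with\\
Non-Monotone Polynomial Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the VC-dimension of a given layered neural network with $k$
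weights to within a factor $O(\lg^3 k)$. Up to this factor it is the sum,
over all levels $i$, of the generic rank of the derivative of the output
function with respect to the weights in the first $i$ levels. This sum can
be computed in randomized polynomial time. We assume that the activation
function is a fixed non-monotone polynomial with rational coefficients,
such as $t^2$, that weights are not shared, that every neuron has at least
two inputs, and that connections skip a bounded number of levels. The
widths, the depth and the wiring are otherwise arbitrary.
\end{abstract}

\section{Introduction}\label{sec:1}

Suppose we are handed the wiring diagram of a neural network with a
polynomial activation function. What is its VC-dimension? Upper bounds have
been available since Goldberg and Jerrum \cite{GJ} and Karpinski and
Macintyre \cite{KM} reduced them to counting connected components.
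Vidyasagar and Rojas \cite{VR} used the volume bound of \cite{Rojas} to
make the estimate depend on how the weights are divided among the levels.
Roughly speaking, they charge each weight in proportion to its distance
from the output. Lower bounds of the same order are known for networks
built for the purpose \cite{KS}, and hence for networks large enough to
contain these. They do not settle the question for a given network. Many of
its weights may be redundant, and its wiring may leave no room for the
selection circuits on which those constructions depend.

This note answers the question up to a polylogarithmic factor. Consider a
network with $k$ unshared weights and $l$ levels, in which every neuron has
at least two inputs and connections skip a bounded number of levels. Let
the activation function be a fixed non-monotone polynomial with rational
coefficients. Write $\rho_i$ for the number of independent directions in
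which the output function can be moved by varying the weights in levels
$1,\ldots,i$. We prove that
\[
\Omega\!\left(\frac{\rho_1+\cdots+\rho_l}{\lg^3 k}\right)
\;\leq\; \vcd \;\leq\; O(\rho_1+\cdots+\rho_l).
\]
The $\rho_i$ are ranks of Jacobian matrices, so the VC-dimension of each
such network can be estimated by linear algebra. If consecutive levels are
joined by regular bipartite graphs and the depth is at least a suitable
multiple of $\lg k$, the logarithms disappear: the VC-dimension is
$\Theta(kl)$, whichever regular graphs are used.

The harder half is the lower bound. It rests on the fact that an arbitrary
subnetwork can serve as a memory, provided it is queried along a level set
of its output. The stored signal is very faint, but never fainter than
$2^{-\mathrm{poly}(k)}$. A path of $O(\lg k)$ neurons therefore suffices to
silence one such memory while another is being read, and a network flow
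argument supplies the paths.

Section \ref{sec:2} fixes the notation and recalls earlier work. The
memory construction occupies Section \ref{sec:3} and is summarized in
Theorem \ref{thm:linked}. The main result, Theorem \ref{thm:main}, is
deduced from it in Section \ref{sec:4}.

\section{Known Results}\label{sec:2}

\begin{definition}
A family of $\{0,1\}$-valued functions {\bf shatters} a finite set if it
realizes every labelling of that set by zeros and ones. Its
{\bf VC-dimension} is the supremum of the sizes of the sets that it
shatters. \dia
\end{definition}

A {\em network\/} $\N$ is a directed graph whose nodes are arranged in
nonempty levels $0,1,\ldots,l$. Level $0$ consists of $N$ input nodes, and
all other nodes are {\em neurons}. Level $l$ consists of a single output
neuron. On the input $\x\in\R^N$, an input node $u$ emits $y_u=x_u$, and a
neuron $v$ computes
\[
z_v=b_v+\sum_{u\to v}w_{uv}\,y_u,\qquad y_v=\sigma(z_v).
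\]
The output neuron does not apply $\sigma$. It returns $1$ if $\zo\geq0$ and
$0$ otherwise. The numbers $b_v$ and $w_{uv}$ are the {\em weights\/} of
$v$, and they belong to the level of $v$. All of them are independently
adjustable, and together they form the vector $\w\in\R^k$. We write
$\vcd(\N)$ for the VC-dimension of the resulting family of functions of
$\x$, and $\lg$ for the base-$2$ logarithm. The following assumptions are
in force throughout.
\begin{description}
\item[(A1)] The activation function $\sigma$ is a polynomial of degree $r$
with rational coefficients, and it is not monotone on $\R$.
\item[(A2)] Every edge climbs at least one level and at most $s$ levels.
\item[(A3)] Every neuron has at least two distinct predecessors, and every
node other than the output neuron has a successor.
\end{description}
In particular $r\geq2$, $k\geq3$ and $l,N\leq k$. Affine changes of the
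argument or the value of $\sigma$ can be absorbed into the weights. So we
may take the coefficients of $\sigma$ to be integers, and every real
quadratic activation function is covered.

For these networks the estimate of \cite{VR}, which is expressed there
through a relative entropy, takes the following form.

\begin{theorem}\label{thm:VR}
Suppose that $s=1$ and that level $i$ has $k_i$ weights. Then
\[
\vcd(\N)\leq 2\sum_{i=1}^l k_i\lg\left(\frac{4ek\,r^{l-i}}{k_i}\right).
\]
\end{theorem}

The same weighting by distance from the output appears as the ``effective
depth'' of \cite{BHLM}. Pardo and Sebasti\'an \cite{PS} relate the
VC-dimension to the dimension and degree of the parameter variety, for
classifiers defined by polynomial equations and inequations. Kileel,
Trager and Bruna \cite{KTB} study the dimension of the set of functions
computed by a polynomial network by means of Jacobian ranks.

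Two kinds of lower bound are relevant here, and we borrow from both. The
first is {\em local shattering\/} \cite{LBW,ECPL}: points on the decision
boundary are shattered if their gradients with respect to the weights are
independent. This applies to a given network, but it never yields more
than $k$ points. The second is {\em bit extraction}. Koiran and Sontag
\cite{KS} obtained VC-dimension of order $k^2$ by storing many labels in
each weight, and recovering them with threshold gates or by iterating a
quadratic map. The method was developed further in \cite{BMM,BHLM}. In all
of these works the network is designed to suit the proof.

We shall need two classical facts. The first is due to Warren
\cite{Warren}. The second is a form of Bertini's theorem; see
\cite[Th\'eor\`eme 6.3]{Jou}.

\begin{lemma}\label{lem:Warren}
Given $M\geq n$ real polynomials of degree at most $D$ in $n$ variables,
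the set on which none of them vanishes has at most $2(4eDM/n)^n$ connected
components.
\end{lemma}

\begin{lemma}\label{lem:Bertini}
Suppose that two of the polynomials $y_1,\ldots,y_d\in\C[\x]$ are
algebraically independent. Then $c_0+c_1y_1+\cdots+c_dy_d$ is irreducible
for all $(c_0,\ldots,c_d)$ in a nonempty Zariski open subset of $\C^{d+1}$.
\end{lemma}

\section{A Lower Bound from Linked Neurons}\label{sec:3}

Call $\w\in\R^k$ {\em generic\/} if its coordinates are algebraically
independent over $\Q$. For $\delta\in\R^k$, let $\partial_\delta z_v$ be
the derivative of $z_v$ at $\w$ in the direction $\delta$. It is a
polynomial in $\x$. For a set $S$ of neurons, let $\rho(S)$ be the rank of
the linear map
\[
\delta\longmapsto(\partial_\delta z_v)_{v\in S}\in\R[\x]^S
\]
at a generic $\w$. The minors of this map are polynomials in $\w$ over
$\Q$, so the choice of generic $\w$ does not matter.

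A set $T$ of neurons at level $t$ is {\em $J$-linked\/} if there are
directed paths, one starting at each member of $T$, such that every path
reaches a level above $t+J$ and no two paths share a node at a level
$\leq t+J$.

\begin{theorem}\label{thm:linked}
There is a constant $C_1$, depending only on $\sigma$ and $s$, with the
following property. Let $\N$ satisfy {\rm (A1)--(A3)}, and put
$J=\lceil C_1\lg k\rceil$. If $T$ is a $J$-linked set of neurons at a level
$t\leq l-2J$, then
\[
\vcd(\N)\geq\frac{(l-t)\,\rho(T)}{96\,s}.
\]
\end{theorem}

The proof takes four lemmas. The first says that passing to a level set of
$z_v$ costs at most one dimension.

\begin{lemma}\label{lem:level}
Let $\w$ be generic and let $v$ be a neuron.
\begin{enumerate}
\item[(a)] For any two distinct nodes $u,u'$, the polynomials $y_u,y_{u'}$
are algebraically independent.
\item[(b)] The polynomial $z_v-a$ is irreducible over $\C$ for every
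algebraic number $a$, and also for all but finitely many $a\in\C$.
\item[(c)] Suppose that $\x_0\in\R^N$, $\nabla z_v(\x_0)\neq0$,
$a=z_v(\x_0)$, and $z_v-a$ is irreducible. If $\partial_\delta z_v$
vanishes near $\x_0$ on the real level set $\{z_v=a\}$, then it is a scalar
multiple of $z_v-a$.
\end{enumerate}
\end{lemma}

\pf (a) Grow two paths backwards from $u$ and $u'$. At each step extend the
path whose current end is at the higher level, breaking ties arbitrarily,
to a predecessor other than the end of the other path. This is possible by
(A3). The new node lies strictly below every node from which a path has
been extended, so the paths stay disjoint. They end at distinct inputs.
Give their edges weight $1$ and all other edges weight $0$. Then $y_u$ and
$y_{u'}$ are nonconstant polynomials in two different variables. So some
$2\times2$ minor of $\partial(y_u,y_{u'})/\partial\x$ is a nonzero element
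of $\Q[\w,\x]$, and it remains nonzero at a generic $\w$.

(b) Apply Lemma \ref{lem:Bertini} to the outputs of the predecessors of
$v$. The set of coefficient vectors giving an irreducible polynomial is
constructible over the field generated by the weights of the lower levels.
It is dense, so it contains a nonempty Zariski open set defined over that
field. When $a$ is algebraic, the vector $(b_v-a,(w_{uv})_u)$ is
algebraically independent over that field, so it lies in this open set.
The line traced by this vector as $a$ varies thus meets the open set, and
can leave it at only finitely many points.

(c) A real manifold of dimension $N-1$ inside an irreducible complex
hypersurface is Zariski dense in it. Hence $z_v-a$ divides
$\partial_\delta z_v$. The degree of $z_v$ in $\x$ is maximal at a generic
$\w$, so $\deg\partial_\delta z_v\leq\deg z_v$. \qed

By (A1), $\sigma$ has a local extremum at some point $t_0$. Thus there are
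an even integer $\nu\geq2$ and a constant $c\neq0$ such that
\begin{equation}\label{eq:power}
\frac{\sigma(t_0+\varepsilon z)-\sigma(t_0)}{c\,\varepsilon^\nu}
\longrightarrow z^\nu\qquad(\varepsilon\to0),
\end{equation}
uniformly on bounded sets. A single neuron can therefore imitate the map
\[
G(y)=1-(1-2y)^\nu .
\]
This map is concave and symmetric about $1/2$, with $G(0)=G(1)=0$ and
$G(1/2)=1$. Its Lipschitz constant on $[0,1]$ is $\Lambda:=G'(0)=2\nu$. We
write $G^H$ for its $H$-th iterate. The next lemma performs the bit
extraction, using Poincar\'e's linearization at a repelling fixed point.

\begin{lemma}\label{lem:bits}
There are constants $\theta^*\geq1$ and $H_0\geq6$, depending only on
$\nu$, such that the following holds for all integers $H\geq H_0$. For
$1\leq m\leq H/6$ we have $\Lambda^{2m-H}\theta^*\leq1$. Moreover, for any
labelling of these integers $m$ by zeros and ones, there is a
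$\theta\in[0,\theta^*]$ such that $G^H(\Lambda^{2m-H}\theta)$ is at most
$3/8$ when $m$ has label $0$, and at least $5/8$ when $m$ has label $1$.
\end{lemma}

\pf For $0\leq\theta\leq\Lambda^n$ put
$\Psi_n(\theta)=G^n(\Lambda^{-n}\theta)$. Since
$|G(y)-\Lambda y|\leq Cy^2$ on $[0,1]$, we have
$|\Psi_{n+1}(\theta)-\Psi_n(\theta)|\leq C\theta^2\Lambda^{-n}$. So the
$\Psi_n$ converge to a continuous function $\Psi:[0,\infty)\to[0,1]$ with
\[
|\Psi(\theta)-\Psi_n(\theta)|\leq2C\theta^2\Lambda^{-n},\qquad
\Psi(\Lambda\theta)=G(\Psi(\theta)).
\]
Taking $n=0$ shows that $\Psi([0,1])$ contains an interval $[0,y_0]$ with
$y_0>0$. As $G(y)\geq2y$ on $[0,1/2]$, some iterate of $G$ maps this
interval onto $[0,1]$. Hence $\Psi([0,\theta^*])=[0,1]$ for some
$\theta^*\geq1$.

The map $G^2$ sends each of $I_0=[0,1/4]$ and $I_1=[3/4,1]$ onto $[0,1]$.
Choosing preimages one after another, we find $y\in[0,1]$ such that, for
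each $m$, the point $G^{2m}(y)$ lies in the interval indexed by the label
of $m$. Write $y=\Psi(\theta)$ with $\theta\leq\theta^*$. Then
$G^H(\Lambda^{2m-H}\theta)=G^{2m}(\Psi_{H-2m}(\theta))$ differs from
$G^{2m}(y)$ by at most $2C(\theta^*)^2\Lambda^{4m-H}$. Since
$4m-H\leq-H/3$, this is at most $1/8$ for large $H$. The inequality
$\Lambda^{2m-H}\theta^*\leq1$ also holds for large $H$. \qed

We now have to keep track of magnitudes. Call a quantity {\em tame\/} if
its absolute value is at most $2^{k^C}$, where $C$ depends only on
$\sigma$. Write $O^*(\epsilon)$ for a quantity bounded by a tame multiple
of $\epsilon$. Sums and products of $k^{O(1)}$ tame quantities are tame.
Let $L\geq1$ be a Lipschitz constant for $G$ on $[-1,2]$, and fix the
tolerance
\[
\eta=\frac{1}{32\,k\,L^{\,l}} .
\]
Note that $1/\eta$ is tame. The following lemma turns the lower part of the
network into a memory.

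\begin{lemma}\label{lem:memory}
There is a tame $K_0$, depending only on $\sigma$ and $k$, with the
following property. Let $K\geq K_0$, and let $T=\{v_1,\ldots,v_n\}$ be a
set of neurons at a common level $t$. Then there are integers $m_j\geq1$
with $\sum_j m_j\geq\rho(T)/4$, and inputs
\[
\x(j,i,\lambda),\qquad 1\leq j\leq n,\quad 1\leq i\leq m_j,\quad
0\leq\lambda\leq1,
\]
such that every array of numbers $\theta_{j,i}\in[0,\theta^*]$ can be
stored in this sense: for some choice of the weights in levels
$1,\ldots,t$, every input $\x(j,i,\lambda)$ gives
\begin{equation}\label{eq:memory}
|Kz_{v_j}-\lambda\theta_{j,i}|\leq\eta,\qquad
\tfrac12\leq|z_{v_{j'}}|\leq k\quad\mbox{for all }j'\neq j .
\end{equation}
\end{lemma}

\pf Abbreviate $z_{v_j}$ to $z_j$. At a generic $\w$, define
\[
V_j=\{\partial_\delta z_j \;:\; \partial_\delta z_1=\cdots=
\partial_\delta z_{j-1}=0\},\qquad d_j=\dim V_j .
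\]
Then $\sum_jd_j=\rho(T)\leq k$. The weights of $v_j$ do not affect the
other members of $T$. So $V_j$ contains $1$ and the outputs of the
predecessors of $v_j$, and Lemma \ref{lem:level}(a) gives $d_j\geq3$. Put
$m_j=\lfloor(d_j-1)/2\rfloor\geq d_j/4$.

\medskip\noindent{\em Step 1: Curves in the level sets.}
Take a point $\x_0$, a vector $\eb$ with
$g_j:=\eb\cdot\nabla z_j(\x_0)\neq0$, and a polynomial curve $\xi(\tau)$ in
$\R^N$ of degree at most $k$ with $\xi(0)=0$. The implicit function theorem
gives an analytic function $\varphi_j(\zeta,\tau)$, vanishing at $(0,0)$,
such that
\begin{equation}\label{eq:curve}
X_j(\zeta,\tau):=\x_0+\xi(\tau)+\varphi_j(\zeta,\tau)\eb
\quad\mbox{satisfies}\quad z_j(X_j)=z_j(\x_0)+g_j\zeta .
\end{equation}
Let $A_{j,i}(\zeta)\in\R^k$ be the coefficient of $\tau^i$ in
$(\nabla_\w z_j)(X_j(\zeta,\tau))$. Let $A$ be the matrix whose rows are
the $A_{j,i}(0)$ with $1\leq j\leq n$ and $0\leq i\leq d_j-2$.

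We first note that the entries of $g_j^{2i}A_{j,i}(0)$ are integer
polynomials of tame degree in $(\w,\x_0,\eb,\xi)$. Indeed, $z_j$ is an
integer polynomial in $(\w,\x)$ of degree at most $(r+1)^l$. For $\zeta=0$,
the equation for $\varphi_j$ reads $\sum c_{ab}\varphi^a\tau^b=0$, with
$c_{00}=0$ and $c_{10}=g_j$. Substituting $\varphi=g_j\tilde\varphi$ and
$\tau=g_j^2\tilde\tau$ turns it into
\[
\tilde\varphi=-\sum_{a+2b\geq2}c_{ab}\,g_j^{a+2b-2}\,
\tilde\varphi^a\tilde\tau^b .
\]
This determines the coefficients of $\tilde\varphi$ recursively and without
division. Over the first $k$ steps the degrees grow by a factor
$k^{O(k)}$, which proves the assertion.

Next we show that, at a generic $\w$, the matrix $A$ has full row rank for
a suitable choice of $(\x_0,\eb,\xi)$. Fix $j$, and consider the condition
that $g_j\neq0$ and that the map
\begin{equation}\label{eq:jets}
V_j\to\R^{d_j-1},\qquad f\mapsto\mbox{the first $d_j-1$ Taylor
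coefficients of }f(X_j(0,\tau)),
\end{equation}
is onto. By the preceding paragraph this condition is Zariski open. To see
that it can be met, choose a point at which $\nabla z_j\neq0$ and whose
value $a$ makes $z_j-a$ irreducible, and choose $\eb$ transverse to the
level set there. Let $\pi$ be the projection along $\eb$ of a small ball
around the point into the level set. By Lemma \ref{lem:level}(c), there are
$d_j-1$ functions $f\in V_j$ for which the $f\circ\pi$ are linearly
independent. They are then independent on some finite subset of the ball.
Joining these points by a path in the ball and approximating it, we obtain
a polynomial arc $\Gamma$ along which they are still independent. They are
analytic along $\Gamma$, so their Wronskian is nonzero at some $\tau_0$.
The condition now holds for $\x_0=\pi(\Gamma(\tau_0))$, with $\xi(\tau)$
the truncation of $\Gamma(\tau_0+\tau)-\Gamma(\tau_0)$ to degree $k$.

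Finitely many nonempty Zariski open sets have a common point, so all the
maps (\ref{eq:jets}) can be made surjective at once. Any system
$A\delta=\mathbf{c}$ can then be solved for the blocks $j=1,2,\ldots$ in
turn, because by the definition of $V_j$ the $j$-th block can be corrected
without disturbing the earlier ones. So $A$ has full row rank.

\medskip\noindent{\em Step 2: A well-conditioned base point.}
A translation of the input amounts to an invertible linear change of the
weights, so we may take $\x_0=0$. Now replace each bias $b_v$ by the new
coordinate $\bar z_v=z_v(0)$, and call the resulting vector $\p$. This is a
triangular polynomial change of coordinates with integer coefficients, so
it does not affect the rank of $A$. From here on, gradients are taken with
respect to $\p$. We have $z_v=\bar z_v+Z_v$, where
\begin{equation}\label{eq:centered}
Z_v=\sum_{\mathrm{inputs}\ u\to v}w_{uv}x_u+
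\sum_{\mathrm{neurons}\ u\to v}w_{uv}
\big(\sigma(\bar z_u+Z_u)-\sigma(\bar z_u)\big).
\end{equation}
The integrality assertion of Step 1 holds in these coordinates, with the
same proof. Multiply $\prod_jg_j$ by a suitable maximal minor of the matrix
with rows $g_j^{2i}A_{j,i}(0)$. The product is a nonzero integer polynomial
of tame degree in $(\p,\eb,\xi)$, so it is nonzero at some integer point
with tame coordinates. Fix such a point, keeping the integers $d_j$ as
before. There each $g_j$, and also the minor, has absolute value at least
$1$.

By (\ref{eq:centered}), as long as all $|Z_u|\leq1$, each level enlarges
these quantities by at most a tame factor. There are at most $k$ levels. So
there is a tame $M$ such that $|Z_v(\p+\delta,\x)|\leq M|\x|$ for all
complex $\delta$ and $\x$ with $|\delta|\leq1$ and $|\x|\leq1/M$. (This is
the purpose of the change of coordinates.) By Cauchy's estimates, $g_j$ is
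tame, and on a polydisc whose radius has a tame reciprocal, the equation
for $\varphi_j$ has the form
\[
g_j\varphi=g_j\zeta+O^*(|\varphi|^2+|\tau|).
\]
Since $|g_j|\geq1$, Rouch\'e's theorem shows that $\varphi_j$ is
holomorphic on a smaller polydisc of the same kind, on which
$|X_j|\leq1/M$. Applying Cauchy's estimates again, we find that $A$ has
tame entries, and that
\[
X_j(\zeta,\tau)=\zeta\eb+O^*(|\zeta|^2+|\tau|),\qquad
A_{j,i}(\zeta)=A_{j,i}(0)+O^*(|\zeta|).
\]
By Cramer's rule, $A$ has a right inverse of tame norm.

\medskip\noindent{\em Step 3: Separating the neurons.}
Let $\varepsilon>0$, and define
\[
U_j(\delta,\x)=\frac{z_j(\p+\delta,\x)-z_j(\p,0)}{g_j\varepsilon}-j .
\]
This is an affine function of $z_j(\p+\delta,\x)$. By adjusting the weights
of $v_j$ we can make $v_j$ compute $U_j$ in place of $z_j$, so it is enough
to prove (\ref{eq:memory}) for the $U_j$.

Our inputs will have the form $\x=X_j(j\varepsilon,\tau)$. If
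$|\tau|,|\delta|\leq\varepsilon^2$, then at such an input
$U_{j'}=j-j'+O^*(\varepsilon)$. Choose $\varepsilon$, with $1/\varepsilon$
tame, so small that this error is at most $1/2$, and that the matrix with
rows $A_{j,i}(j\varepsilon)$ still has a right inverse of tame norm. The
first requirement gives the second half of (\ref{eq:memory}). From now on
$\varepsilon$ is fixed and $1/\varepsilon$ is absorbed into $O^*$.

By (\ref{eq:curve}), $U_j(0,X_j(j\varepsilon,\tau))=0$ for all $\tau$. With
$A'_{j,i}=A_{j,i}(j\varepsilon)/(g_j\varepsilon)$, Cauchy's estimates give
\begin{equation}\label{eq:expand}
U_j(\delta,X_j(j\varepsilon,\tau))=\sum_{i=0}^{d_j-2}(A'_{j,i}\cdot\delta)
\,\tau^i+O^*\big(|\delta||\tau|^{d_j-1}+|\delta|^2\big).
\end{equation}
The matrix with rows $A'_{j,i}$ also has a right inverse of tame norm.

\medskip\noindent{\em Step 4: Storing the numbers.}
Let $\ell_{j,1},\ldots,\ell_{j,m_j}$ be the Lagrange basis polynomials for
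the nodes $1,\ldots,m_j$, and put
\[
P_j(y)=\sum_{i=1}^{m_j}\theta_{j,i}\,(y-i)\,\ell_{j,i}(y)^2 .
\]
This polynomial has tame coefficients and degree at most
$2m_j-1\leq d_j-2$. It satisfies $P_j(i)=0$ and $P_j'(i)=\theta_{j,i}$.

Let $\kappa,\beta,\alpha\in(0,1)$, and put
$\beta_j=\beta^{1/(d_j-2)}\leq\beta^{1/k}$. The coefficients of
$\alpha P_j(\tau/\beta_j)$ are $O^*(\alpha/\beta)$. So there is a real
$\delta=O^*(\alpha/\beta)$ for which the sum in (\ref{eq:expand}) equals
$\alpha P_j(\tau/\beta_j)$ for every $j$. Define
\[
\x(j,i,\lambda)=X_j\big(j\varepsilon,\ \beta_j(i+\kappa\lambda)\big).
\]
These inputs do not depend on the $\theta_{j,i}$. At $\x(j,i,\lambda)$ we
have $|\tau|^{d_j-1}=O^*(\beta\beta_j)$, and therefore
\[
\frac{U_j}{\alpha\kappa}=\lambda\theta_{j,i}+
O^*\!\left(\kappa+\frac{\beta^{1/k}}{\kappa}
+\frac{\alpha}{\kappa\beta^2}\right).
\]
Choose first $\kappa$, then $\beta$, and then $\alpha_0$, each with a tame
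reciprocal, so that for all $\alpha\leq\alpha_0$ the error is at most
$\eta$, and $\tau$ and $\delta$ are small enough for the estimates above to
apply. These choices can be made in terms of $\sigma$ and $k$ alone. The
lemma follows with $K_0=1/(\alpha_0\kappa)$ and $\alpha=1/(K\kappa)$. \qed

The signal in (\ref{eq:memory}) has to be amplified by the factor $K$,
while the much larger values at the other neurons of $T$ have to be
suppressed. A short path of neurons can do both.

\begin{lemma}\label{lem:gate}
There are a number $K\geq K_0$, an integer $h=O(\lg k)$ and a polynomial
$\chi$ such that
\[
|K\chi(z)-Kz|\leq\eta\ \mbox{ if }|Kz|\leq\theta^*+1,\qquad
|K\chi(z)|\leq\eta\ \mbox{ if }\tfrac12\leq|z|\leq k .
\]
Moreover, $\chi$ is a composition of affine maps and $h+2$ copies of the
map $z\mapsto z^\nu$. The implied constant depends only on $\sigma$.
\end{lemma}

\pf Let $K\geq3$ and $\gamma=(16k)^{-\nu}$. Let $Q=\nu^h$ be the least
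power of $\nu$ with $\gamma Q\geq2\ln K$, and put
\[
B(z)=\frac{1-\gamma(8z-1)^\nu}{1-\gamma},\qquad
\psi(z)=G\big(B(z)^Q\big),\qquad \chi(z)=\frac{\psi(z)}{\psi'(0)} .
\]
Then $\chi$ has the stated form. We have $B(0)=1$, $\psi(0)=0$ and
$|\psi'(0)|=16\nu^2\gamma Q/(1-\gamma)\geq1$.

If $1/2\leq|z|\leq k$, then $3\leq|8z-1|\leq9k$. Hence
$0\leq B(z)\leq(1-9\gamma)/(1-\gamma)\leq1-\gamma$, and
$|K\chi(z)|\leq\Lambda Ke^{-\gamma Q}\leq\Lambda/K$.

On the complex disc $|z|\leq1/Q$ we have $B(z)=1+O(1/Q)$, and so
$\chi(z)=O(1)$. By Cauchy's estimates, $\chi(z)=z+O(Q^2|z|^2)$ for
$|z|\leq1/(2Q)$. Thus $K\chi(z)=Kz+O(Q^2/K)$ whenever
$|Kz|\leq\theta^*+1\leq K/(2Q)$.

Since $Q=O(k^\nu\ln K)$, a sufficiently large tame $K$ meets all the
requirements. For this $K$ we have $Q\leq k^{O(1)}$, that is,
$h=O(\lg k)$. \qed

\noindent{\bf Proof of Theorem \ref{thm:linked}:}
Take $K,h,\chi$ from Lemma \ref{lem:gate}, and choose $C_1$ so that
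$J\geq s(h+2+H_0)$. We shall shatter a finite set with $\zo\neq0$
throughout. By (\ref{eq:power}) and continuity, we may therefore assume
that the non-output neurons at levels $\geq t$ have the activation function
$z\mapsto z^\nu$.

Write $T=\{v_1,\ldots,v_n\}$, and follow the linking paths until they first
rise above level $t+J$. Continue them to the output by fixing one successor
for each non-output neuron above that level. The union of the resulting
paths is a tree, rooted at the output, with leaves $v_1,\ldots,v_n$. Give
weight $0$ to every edge that enters a level above $t$ and is not in the
tree.

By (A2), the first $h+2$ neurons on the path from $v_j$, beginning with
$v_j$ itself, lie on no other path. We use them to compute
$K\chi(z_{v_j})$. Every other non-output neuron of the tree applies $G$ to
the sum of the values it receives. The output neuron adds the values it
receives and subtracts $1/2$. All affine maps involved are absorbed into
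the weights. The number $H_j$ of neurons applying $G$ on the path from
$v_j$ satisfies
\[
H_j\geq\frac{l-t}{s}-h-2\geq\frac{l-t}{2s}\geq H_0 .
\]

Consider the inputs $\x(j,i,\Lambda^{2m-H_j})$ with $1\leq j\leq n$,
$1\leq i\leq m_j$ and $1\leq m\leq H_j/6$, and label the triples $(j,i,m)$
arbitrarily. For each pair $(j,i)$, let $\theta_{j,i}$ be the number given
by Lemma \ref{lem:bits} with $H=H_j$. Store these numbers by Lemma
\ref{lem:memory}.

On the input indexed by $(j,i,m)$, the value $K\chi(z_{v_j})$ is within
$2\eta$ of $\Lambda^{2m-H_j}\theta_{j,i}\in[0,1]$, and the values
$K\chi(z_{v_{j'}})$ with $j'\neq j$ are within $\eta$ of $0$. Suppose for a
moment that there were no errors. Since $G(0)=0$, all values off the path
from $v_j$ would then vanish, all later values on it would lie in $[0,1]$,
and we would have
\[
\zo=G^{H_j}(\Lambda^{2m-H_j}\theta_{j,i})-\tfrac12 .
\]
The errors initially add up to at most $2k\eta$. As long as the arguments
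of $G$ stay in $[-1,2]$, each level multiplies their sum by at most $L$. By
induction the arguments do stay there, and the final error is at most
$2k\eta L^l=1/16$. Lemma \ref{lem:bits} leaves a margin of $1/8$, so $\zo$
is nonzero and has the prescribed sign.

The inputs are thus distinct and shattered. Their number is
\[
\sum_j m_j\lfloor H_j/6\rfloor\geq\frac{\rho(T)}{4}\cdot\frac{l-t}{24s},
\]
as required. \qed

\section{Nearly Tight Bounds on the VC-Dimension}\label{sec:4}

We now combine Theorem \ref{thm:linked} with a flow argument and with Lemma
\ref{lem:Warren}. For $1\leq i\leq l$, define
\[
\rho_i=\dim\,\mathrm{span}\left\{\frac{\partial\zo}{\partial w}\;:\;
w\mbox{ is a weight in one of the levels }1,\ldots,i\right\},
\]
where the derivatives are taken at a generic $\w$ and regarded as
polynomials in $\x$. In particular, $\rho_l$ is the dimension of the set of
polynomials computed by the network. Put
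\[
\mu(\N)=\rho_1+\cdots+\rho_l .
\]

\begin{theorem}\label{thm:main}
There is a constant $c>0$, depending only on $\sigma$ and $s$, such that
every network $\N$ satisfying {\rm (A1)--(A3)} has
\[
\frac{c\,\mu(\N)}{(\lg k)^2\,\lg(2l)}\;\leq\;\vcd(\N)\;\leq\;
12\lg(2r)\,\mu(\N).
\]
\end{theorem}

\noindent{\bf Remark} For fixed $\sigma$, the number $\mu(\N)$ can be found
from the graph in randomized polynomial time. Form the $k\times k$ matrix
of the gradients $\nabla_\w\zo$ at $k$ indeterminate inputs. Then $\rho_i$
is the rank of the columns belonging to the first $i$ levels. The minors
are integer polynomials of degree $2^{O(k)}$, whose coefficients have
$2^{O(k)}$ bits. So with high probability all these ranks survive reduction
modulo a random prime with a suitable $O(k)$ bits, followed by a random
substitution \cite{Schwartz}. The entries can then be computed by
backpropagation, and the ranks by Gaussian elimination. $\diamond$

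\medskip\noindent{\bf Proof of Theorem \ref{thm:main}:}
We begin with the upper bound. Suppose that $\x_1,\ldots,\x_m$ are
shattered. By raising the output bias slightly, we can realize every
labelling with all values $\zo(\w,\x_j)$ nonzero. Define $f:\C^k\to\C^m$ by
$f_j(\w)=\zo(\w,\x_j)$.

Choose a set $I$ of $\rho_l$ weights whose partial derivatives are linearly
independent at generic points. At most $\rho_i$ of them lie in the first
$i$ levels, so
\begin{equation}\label{eq:basis}
\sum_{w\in I}\big(l-\mathrm{level}(w)\big)\leq\rho_1+\cdots+\rho_{l-1}
=\mu(\N)-\rho_l .
\end{equation}
Take a generic $\w^0$ at which $df$ has maximal rank, and let $E$ be the
complex affine subspace through $\w^0$ on which only the weights in $I$
vary. The restriction of $f$ to $E$ has the same rank at $\w^0$. So $f(E)$
and $f(\C^k)$ have the same irreducible Zariski closure. Being
constructible, $f(E)$ is dense in this closure in the usual topology. It
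follows that the real parts of $f_1,\ldots,f_m$ take all $2^m$ strict sign
patterns on $E$.

Regard $E$ as $\R^n$, where $n=2\rho_l$, and choose $R$ so that all the
patterns occur in $(-R,R)^n$. In the coordinates of level $i$, the
polynomial $\mathrm{Re}\,f_j$ has total degree at most $r^{l-i}$. Replace
each such coordinate $u$ by $R\,T_{(2r)^i}(u)$, where $T_d$ is the
Chebyshev polynomial of degree $d$. The new polynomials have degree at most
$\sum_ir^{l-i}(2r)^i\leq2(2r)^l$. Adjoin to them the $n$ polynomials
$T'_{(2r)^i}(u)$, one for each coordinate. Every point of $(-R,R)^n$ has
$\prod_{w\in I}(2r)^{2\,\mathrm{level}(w)}$ real preimages, and the zeros
of the adjoined polynomials separate these from one another. Lemma
\ref{lem:Warren} now gives
\[
2^m\prod_{w\in I}(2r)^{2\,\mathrm{level}(w)}\leq
2\left(\frac{8e\,(2r)^l(m+n)}{n}\right)^n .
\]
Take logarithms, and use (\ref{eq:basis}) together with the inequality
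$\lg(8e(1+y))\leq(y+11)/2$ for $y\geq0$. Since $n\geq2$, we obtain
\[
m\leq \frac m2+6n+2\lg(2r)\big(\mu(\N)-\rho_l\big).
\]
Hence $m\leq24\rho_l+4\lg(2r)(\mu(\N)-\rho_l)\leq12\lg(2r)\mu(\N)$.

For the lower bound, we claim that for every $i$,
\begin{equation}\label{eq:claim}
(l-i+1)\,\rho_i\leq C(\lg k)^2\,\vcd(\N),
\end{equation}
where $C$ depends only on $\sigma$ and $s$. Dividing by $l-i+1$ and summing
over $i$ then completes the proof. Let $J$ be as in Theorem
\ref{thm:linked}.

Suppose first that $l-i<2J(\lg k+2)$. Here local shattering is enough. Take
a generic $\w$. By Lemma \ref{lem:level}(b,c), some real level set of $\zo$
contains $\rho_l-1$ points at which the gradients $\nabla_\w\zo$ are
linearly independent. Shift the output bias so that $\zo$ vanishes at these
points; this does not change the gradients. The map from the weights to
the $\rho_l-1$ values is now a submersion at a point where it vanishes, so
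its image meets every open orthant. Lemma \ref{lem:level}(a) gives
$\rho_l\geq3$. Thus $\vcd(\N)\geq\rho_l-1\geq\frac23\rho_i$, and
(\ref{eq:claim}) follows.

Now suppose that $l-i\geq2J(\lg k+2)$. Consider flows in the graph formed
by the neurons above level $i-s$. The sources are those of its neurons that
lie at levels $\leq i$, and the sink is the output neuron. A neuron at
level $t<l$ is given the capacity
\[
c_t=2^{\lceil\max(t-i,0)/J\rceil}.
\]
Let $S$ be a set of non-output neurons of least total capacity that meets
every path from a source to the sink. The sources themselves form such a
set, of capacity at most $k$. So every member of $S$ lies at a level $t$
with $i-s<t\leq i+J\lg k$.

We have $\rho(S)\geq\rho_i$. To see this, let $\delta$ be supported on the
first $i$ levels, with $\partial_\delta\zo\neq0$. Any neuron $v$ above
level $i$ with $\partial_\delta z_v\neq0$ has a predecessor neuron with the
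same property. Tracing back from the output, we get a path from a source to
the sink along which $\partial_\delta z_v\neq0$, and this path meets $S$.

Since $\rho$ is subadditive, there is a level $t$ such that the part $S_t$
of $S$ at that level satisfies
\[
\rho(S_t)\geq\frac{\rho_i}{s+J\lg k}.
\]
The coefficients of the polynomials $\partial_\delta z_v$, $v\in S_t$, are
linear forms in $\delta$. Choose $\rho(S_t)$ independent ones, and let
$a_v$ be the number of them that come from $v$. Then
$\rho(T)\geq\sum_{v\in T}a_v$ for every $T\subseteq S_t$.

By the max-flow min-cut theorem, a maximum flow sends $c_t$ units through
each $v\in S_t$. Decompose this flow into paths. Of the paths through
$S_t$, keep the portions that run from $S_t$ to the first node above level
$t+J$, and divide their values by $2c_t$. The capacities at the levels
$t,\ldots,t+J$ are at most $2c_t$. So we obtain a flow in which every
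$v\in S_t$ emits $1/2$, and every node at these levels carries at most $1$.
The polytope of flows from $S_t$ to the levels above $t+J$, subject to
these unit capacities, has integral vertices \cite{Schrijver}. Maximize
over it the linear function that gives weight $a_v$ to the flow out of $v$.
An optimal vertex yields a $J$-linked set $T\subseteq S_t$ with
\[
\rho(T)\geq\sum_{v\in T}a_v\geq\tfrac12\,\rho(S_t).
\]
Finally, $l-t\geq(l-i)/2\geq2J$. Theorem \ref{thm:linked} therefore gives
\[
\vcd(\N)\geq\frac{(l-i)\,\rho_i}{384\,s\,(s+J\lg k)},
\]
which proves (\ref{eq:claim}). \qed

When a whole level is linked, the flow argument is not needed and no
logarithms are lost.

\begin{corollary}\label{cor:regular}
Assume {\rm (A1)}, and let $s=1$. Suppose that each of the levels
$0,\ldots,l-1$ has $n$ nodes, that consecutive ones are joined by arbitrary
$\Delta$-regular bipartite graphs with $\Delta\geq2$, and that the output
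neuron reads all of level $l-1$. If $l\geq4\lceil C_1\lg k\rceil$, then
$\vcd(\N)=\Theta(kl)$, with constants depending only on $\sigma$.
\end{corollary}

\pf The upper bound follows from $\mu(\N)\leq kl$. For the lower bound, let
$T$ be the whole of level $t=\lfloor l/2\rfloor$. Regular bipartite graphs
have perfect matchings. So $T$ is $J$-linked, and at a generic $\w$ the
square weight matrices are invertible. The Jacobian determinant of
$\x\mapsto(z_v)_{v\in T}$ is then
\[
D=D_0\prod_u\sigma'(z_u),
\]
where $D_0\neq0$ does not depend on $\x$, and $u$ runs over the $n(t-1)$
neurons below level $t$.

Let $\delta$ be supported on the first $t$ levels, with
$\partial_\delta z_v=0$ for all $v\in T$. Then $\partial_\delta D=0$, that
is,
\[
\frac{\partial_\delta D_0}{D_0}+\sum_u
\frac{\sigma''(z_u)}{\sigma'(z_u)}\,\partial_\delta z_u=0 .
\]
By Lemma \ref{lem:level}(a,b), the polynomials $z_u-a$, where $a$ runs over
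the distinct roots of $\sigma'$, are irreducible and pairwise
non-proportional. Take $a=t_0$. Since $\sigma''/\sigma'$ has a pole there,
$z_u-t_0$ must divide $\partial_\delta z_u$. Comparing degrees gives
$\partial_\delta z_u=\lambda_u(z_u-t_0)$ for a scalar $\lambda_u$. If all
the $\lambda_u$ vanish, then $\partial_\delta z_u=0$ for every neuron up to
level $t$. This forces $\delta=0$, because $D\neq0$ implies that the
outputs of any one level below $t$, together with the constant $1$, are
linearly independent.

So the vectors $\delta$ under consideration form a space of dimension at
most $n(t-1)$. The first $t$ levels have $n(\Delta+1)t$ weights, and hence
$\rho(T)\geq n\Delta t$. As $k\leq2n\Delta l$, Theorem \ref{thm:linked}
gives $\vcd(\N)=\Omega(kl)$. \qed

\section{Numerical Example}\label{sec:5}

Take $\sigma(t)=t^2$, $s=1$ and $n\geq2$, and let $l$ be even. We compare
two networks.

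In the first, level $0$ and the even hidden levels have two nodes, the odd
levels have $n$ nodes, and consecutive levels are fully connected. Each
pair of levels acts through a quadratic map from $\R^2$ to $\R^2$ (or to
$\R$), which has at most $12$ coefficients. Hence $\rho_i\leq6(i+1)$ and
$\mu\leq3l(l+3)$. Theorem \ref{thm:main} gives
\[
\vcd\leq72\,l(l+3),
\]
whatever the value of $n$. For $l=100$ and $n=10^6$ this is $741{,}600$,
whereas the bound of Theorem \ref{thm:VR} exceeds $1.9\times10^{10}$.

In the second network, all levels below the output have $n$ nodes, and they
are joined by $2$-regular bipartite graphs. Once $l$ exceeds a suitable
multiple of $\lg(nl)$, Corollary \ref{cor:regular} shows that the
VC-dimension is $\Theta(nl^2)$.

Both networks have between $2n$ and $3n$ weights in every hidden level, so
Theorem \ref{thm:VR} assigns them bounds of the same order. Yet for such
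depths their VC-dimensions differ by a factor $\Omega(n)$.

\section{Conclusions}\label{sec:6}

Under (A1)--(A3), charging each weight by its distance from the output
gives the VC-dimension of each individual network up to a polylogarithmic
factor, provided that weights are counted by rank. We have not determined
how much of the factor $(\lg k)^2\lg(2l)$ is necessary. The lower bound
uses very large and finely tuned weights, so it does not address margins or
bounded weights. Monotone activation functions such as $t^3$, shared
weights, neurons with a single input, and connections that skip arbitrarily
many levels are not covered by our proof.

\begin{thebibliography}{99}

\bibitem{BHLM} P.~L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian,
``Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
neural networks,'' {\em J. Mach. Learn. Res.} {\bf 20} (2019).

\bibitem{BMM} P.~L. Bartlett, V. Maiorov and R. Meir, ``Almost linear
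VC-dimension bounds for piecewise polynomial networks,'' {\em Neural
Computation\/} {\bf 10} (1998), 2159--2173.

\bibitem{ECPL} Y. Erlich, D. Chazan, S. Petrack and A. Levy, ``Lower bound
on VC-dimension by local shattering,'' {\em Neural Computation\/} {\bf 9}
(1997), 771--776.

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, ``Bounding the
Vapnik-Chervonenkis dimension of concept classes parameterized by real
numbers,'' {\em Machine Learning\/} {\bf 18} (1995), 131--148.

\bibitem{Jou} J.-P. Jouanolou, {\em Th\'eor\`emes de Bertini et
Applications}, Birkh\"auser, 1983.

\bibitem{KM} M. Karpinski and A. Macintyre, ``Polynomial bounds for VC
dimension of sigmoidal and general Pfaffian neural networks,'' {\em J.
Comput. System Sci.} {\bf 54} (1997), 169--176.

\bibitem{KTB} J. Kileel, M. Trager and J. Bruna, ``On the expressive power
of deep polynomial neural networks,'' arXiv:1905.12207, 2019.

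\bibitem{KS} P. Koiran and E.~D. Sontag, ``Neural networks with quadratic
VC dimension,'' {\em J. Comput. System Sci.} {\bf 54} (1997), 190--198.

\bibitem{LBW} W.~S. Lee, P.~L. Bartlett and R.~C. Williamson, ``Lower
bounds on the VC dimension of smoothly parameterized function classes,''
{\em Neural Computation\/} {\bf 7} (1995), 1040--1053.

\bibitem{PS} L.~M. Pardo and D. Sebasti\'an, ``Erzeugunsgrad, VC-dimension
and neural networks with rational activation function,'' arXiv:2504.11345,
2025.

\bibitem{Rojas} J.~M. Rojas, ``Some speed-ups and speed limits for real
algebraic geometry,'' {\em J. Complexity\/} {\bf 16} (2000), 552--571.

\bibitem{Schrijver} A. Schrijver, {\em Combinatorial Optimization:
Polyhedra and Efficiency}, Springer, 2003.

\bibitem{Schwartz} J.~T. Schwartz, ``Fast probabilistic algorithms for
verification of polynomial identities,'' {\em J. ACM\/} {\bf 27} (1980),
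701--717.

\bibitem{VR} M. Vidyasagar and J.~M. Rojas, ``An improved bound on the
VC-dimension of neural networks with polynomial activation functions,''
arXiv:math/0112208, 2001.

\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by
nonlinear manifolds,'' {\em Trans. Amer. Math. Soc.} {\bf 133} (1968),
167--178.

\end{thebibliography}

\end{document}
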